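\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Show}{\mathrm{Show}}
\newcommand{\Fill}{\mathrm{Fill}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Hiding the Sources of a Bayesian Network\\ and a Computational Barrier for Identity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Bayesian networks of bounded in-degree on $n$ bits can be tested for equality from $\tilde O(n)$ samples. Daskalakis and Pan achieve this in polynomial time when the networks share a DAG or are both trees. For arbitrary DAGs, the best known polynomial-time test uses $\tilde O(n^2)$ samples. We prove conditional lower bounds that match this exponent as the in-degree $d$ grows. Assuming Learning with Errors and indistinguishability obfuscation, no polynomial-time statistical query test succeeds with the accuracy of $n^{2-32/d}$ samples. The same bound holds for all polynomial-time tests under one further conjecture, a Boolean version of the hardness of sparse canonical correlation, which we prove for low-degree polynomials.

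The main tool needs only the two cryptographic assumptions. It turns any distribution that a secret circuit generates from a secret subset of its own coordinates into a fully observed Bayesian network, of nearly the same size as the circuit, whose additional variables reveal nothing to an efficient observer. It also shows that the entropy of a network of in-degree two cannot be efficiently estimated from samples to within $n^{0.99}$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about two batches of data is whether they come from the same source. In \emph{identity testing} we receive samples from unknown distributions $P$ and $Q$ over $\{0,1\}^n$ and must distinguish, with probability at least $2/3$,
$$P=Q\qquad\text{from}\qquad \delta(P,Q)\ge\epsilon,$$
where $\delta$ is total variation distance. In general this takes exponentially many samples. The problem becomes feasible if $P$ and $Q$ are \emph{Bayes-nets} of in-degree $d$, that is, if each has the form $\prod_v P(x_v\mid x_{\Pi_v})$ for a DAG whose parent sets $\Pi_v$ have size at most $d$. We take $d$ and $\epsilon$ to be constants.

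The statistical cost is known up to logarithmic factors. Both networks can be learned, in exponential time, from $\tilde O(n)$ samples~\cite{CDKS}, and $\Omega(n)$ samples are needed even for trees~\cite{DDK}. Daskalakis and Pan~\cite{DP} obtained $\tilde O(n)$ samples in polynomial time for networks on a common unknown DAG, by proving that square Hellinger distance is subadditive over its neighborhoods. They handled two different trees by constructing a common factorization. For two arbitrary DAGs, Canonne, Pote, Scarlett and Yang~\cite{CPSY} recently gave a polynomial-time test that uses $\tilde O(n^2)$ samples. This leaves open whether efficiency really costs a factor of $n$ once the common factorization is gone.

\paragraph{Results and Techniques.}
All our hardness results assume Learning with Errors (LWE) and polynomially secure indistinguishability obfuscation; see Assumption~\ref{crypto}.
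\begin{itemize}
\item For every $d>32$, no polynomial-time statistical query test distinguishes $P=Q$ from $\delta(P,Q)\ge0.99$ if its queries are answered with the accuracy of $n^{2-32/d}$ samples. Queries may be arbitrary efficiently computable functions of all $n$ variables. For a common DAG, subadditivity gives such a test with the accuracy of $O(n)$ samples. See Theorem~\ref{main}(a).

\item Under Conjecture~\ref{conj}, no polynomial-time test of any kind succeeds with $n^{2-32/d}$ samples. So the exponent $2$ of~\cite{CPSY} is the best that can hold for every constant in-degree. See Theorem~\ref{main}(b).

\item The entropy of an unknown network of in-degree two cannot be efficiently estimated, and its probability mass function cannot be efficiently learned in any representation. This does not use the conjecture. See Corollary~\ref{entropy}.
\end{itemize}

Conjecture~\ref{conj} is new, and we do not know how to derive it from a standard assumption. It involves no graphical models. It says that two secret sums of $t$ sparse parities can nearly agree on every sample without this being efficiently detectable from far fewer than $t^2$ samples. Similar quadratic gaps are studied for sparse canonical correlation~\cite{GMZ} and negatively spiked sparse PCA~\cite{BB}, and are the basis of lower bounds for sparse regression~\cite{BDT,KKMR}. We prove its statistical query and low-degree versions unconditionally in Lemma~\ref{evidence}.

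To see where $n^2$ comes from, note that $\log(P/Q)$ is a sum of $2n$ local terms. If $P$ and $Q$ are far apart, the mean of this sum differs under $P$ and $Q$ by at least a constant. The mean of each term may then move by only $1/n$, which takes $n^2$ samples to notice. A test that knew which terms to add up would do much better, so a lower bound has to hide them.

The obstacle is that a Bayes-net has no private memory. Every intermediate value appears in the sample, and every local dependence can be found by exhaustive search. What remains to hide is the order in which the variables were generated. We construct a commitment to a bit that can be generated either after the bit or, by a secret ordering of the same nodes, before it. The two orderings give almost the same joint law. From this we obtain our main technical result, Theorem~\ref{hiding}, which conceals both a computation and the identity of its inputs. We then apply the theorem twice to the same variables. The network $P$ generates a secret set of variables first and computes a second secret set from it, while $Q$ runs the inverse computation.

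\paragraph{Learning vs Testing.}
Finding an optimal network structure is NP-hard~\cite{CHM}, but this does not limit tests, which output no structure. Earlier hardness results for testing graphical models concern hidden nodes~\cite{BMV} or undirected models that are hard to sample~\cite{BBCSV}. Cryptographic hardness of distribution learning goes back to~\cite{KMRRSS}, where the generating circuit keeps its wires private. Our networks are fully observed and easy to sample. Together with~\cite{CPSY}, Corollary~\ref{entropy} shows that equality of such networks can be tested in polynomial time although their likelihoods cannot be learned.

\paragraph{Roadmap.}
Section~\ref{sec:commit} constructs the commitment. Section~\ref{sec:hide} proves the hiding theorem and its consequence for entropy. Section~\ref{sec:test} proves the testing lower bounds.

\section{Reversing an Edge in Secret}\label{sec:commit}

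Let $\lambda$ be a security parameter. \emph{Efficient} means computable by circuits of size $\mathrm{poly}(\lambda)$, and \emph{negligible} means $\lambda^{-\omega(1)}$. Two random objects are \emph{indistinguishable} if efficient circuits tell them apart with only negligible advantage.

\begin{assumption}[in force throughout]\label{crypto}
(i) \emph{LWE}~\cite{Regev}. There is $c>0$ such that, for every modulus $q\le2^{N^c}$ and polynomial $N'(N)$, the pair $(M,s^{T}M+\eta^{T})$ is indistinguishable from uniform by circuits of size $\mathrm{poly}(N)$. Here $M\in\mathbb Z_q^{N\times N'}$ and $s\in\mathbb Z_q^N$ are uniform, and $\eta$ has independent discrete Gaussian entries of width $2\sqrt N$, truncated at $N$.

(ii) \emph{Obfuscation} (see~\cite{JLS}). An efficient randomized algorithm maps each circuit to an equivalent one, and its outputs on any two equivalent circuits of equal size are indistinguishable.
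\end{assumption}

We describe networks in a way that separates the variables from their order.

\begin{definition}[\textbf{Layout}]
A \emph{layout} is a list of registers, each holding a bit string, and a list of circuits of fan-in two that read registers. The \emph{record} of an assignment to the registers consists of their bits and the values of all wires of all the circuits. A \emph{schedule} fills the registers in some order. Each register is an input, or is filled with fair coins and constants, or copies the output of a circuit whose registers are already filled.
\end{definition}

Place the wires of each circuit just after the last register it reads. This shows that, given the inputs, a schedule generates the record as a Bayes-net in which every node is a fair coin or a function of at most two parents. The record depends on the schedule only through the register values. We pad records with constants so that their lengths do not depend on any keys.

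The next lemma uses a dual-mode commitment, obtained from Regev encryption and the noise-flooded form of lattice identification protocols~\cite{Regev,Lyu}. What we add is that the trapdoor is used only to select a schedule.

\begin{lemma}[\textbf{Deferred Commitment}]\label{commit}
One can efficiently generate \emph{binding} keys, each with a secret efficient decoder $\Dec$, and \emph{lossy} keys. A key determines a function $\Com(x;z)$ of $x\in\{0,1\}$ and $z\in\{0,\ldots,2^\lambda\}^V$, where $V=\mathrm{poly}(\lambda)$, and a layout of size $\mathrm{poly}(\lambda)$ with registers $x$, $c$ and $y_{i,\tau}$ for $i\in[V]$, $\tau\in\{0,1\}$. They satisfy the following.
\begin{enumerate}
\item[(a)] Keys of either kind are indistinguishable from uniform strings.
\item[(b)] For a binding key, $\Dec(\Com(x;z))=x$ for all $x,z$.
\item[(c)] Every key has a public \emph{forward} schedule. It receives $x$, draws $z$ uniformly from $\{0,\ldots,2^\lambda-1\}^V$, and ends with
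\begin{equation}\label{registers}
c=\Com(x;z),\qquad y_{i,\tau}=z_i-\tau x.
\end{equation}
\item[(d)] A lossy key comes with a secret \emph{deferred} schedule, which tosses the same number of coins, fills $c$, and only then receives $x$. It always ends with~\eqref{registers} for some $z$. No value of $c$ has probability above $2^{-\lambda}$. For each fixed $x$, the records of the two schedules are within total variation distance $V2^{-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=2^{2\lambda}$, let $N=\mathrm{poly}(\lambda)$ be large enough for LWE with this modulus, and let $N'=3(N+1)\log_2q$. A key is a matrix $M\in\mathbb Z_q^{(N+1)\times N'}$ and a vector $\mu\in\mathbb Z_q^{N+1}$.

In a lossy key, $M$ is uniform and $\mu=M\xi$ for a uniform $\xi\in\{0,1\}^{N'}$. In a binding key, the first $N$ rows of $[M\mid\mu]$ are uniform, and the last row is chosen so that
$$(-s^T,1)\,[M\mid\mu]=(\eta^T,\ \eta_0+q/2)$$
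for an LWE secret $s$ and errors $\eta,\eta_0$. The leftover hash lemma and LWE give (a).

\emph{Making the equations local.} For each row $j$ of $M\xi=\mu$, set up columns $0,\ldots,2\lambda$ as in long addition. For $\ell<2\lambda$, column $\ell$ starts with the terms $M_{ji}^{(\ell)}\xi_i$, $i\in[N']$, where the superscript denotes a binary digit. Process the columns $\ell<2\lambda$ in increasing order. While the column has two terms $f,f'$, remove them, introduce unknowns $g,g'$ with the equation $f+f'-g-2g'=0$, and put $g$ in column $\ell$ and $g'$ in column $\ell+1$. Equate the last term of the column with $\mu_j^{(\ell)}$.

This gives an integer system $E\xi=e$ in $V=\mathrm{poly}(\lambda)$ unknowns, with at most four in each equation. For a lossy key, $\xi$ extends to a $0/1$ solution by taking sum and carry bits. Weighting the equations of column $\ell$ by $2^\ell$ and adding gives an integer matrix $G$ with $GE\equiv[M\mid0]$ and $Ge\equiv\mu\pmod q$.

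Define $\Com(x;z)=Ez-xe$. For a binding key,
$$(-s^T,1)\,G\,\Com(x;z)\equiv\sum_{i\le N'}\eta_iz_i-x\eta_0-xq/2\pmod q .$$
The error terms total at most $N(N'2^\lambda+1)<q/4$, so rounding recovers $x$. This proves (b).

\emph{The layout.} Include circuits for $y_{i,0}-x$, for $y_{i,1}+x$, and for $Ey_{\cdot,0}-xe$. These suffice for (c). In addition, for every equation $j$ and each of the at most $16$ assignments $\tau$ of bits to its unknowns, include a circuit for $\sum_iE_{ji}\,y_{i,\tau_i}$. The layout does not depend on $\xi$.

The deferred schedule fills each $y_{i,\xi_i}$ with a uniform $r_i\in\{0,\ldots,2^\lambda-1\}$. It obtains $c=Er$ from the circuits whose assignments agree with $\xi$. On receiving $x$, it fills each $y_{i,1-\xi_i}$ by adding or subtracting $x$. Then~\eqref{registers} holds with $z=r+x\xi$, because $E\xi=e$. Shifting a coordinate of $r$ by one changes its law by $2^{-\lambda}$ in total variation. Finally $E\ne0$, so each value of $Er$ has probability at most $2^{-\lambda}$.
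\end{proof}

\section{Hiding the Sources of a Network}\label{sec:hide}

We use two known consequences of LWE.
\begin{itemize}
\item \emph{Puncturable pseudorandom functions} (see~\cite{SW}). For any polynomial input and output lengths there is a pseudorandom function $F$ with the following property. For any point chosen independently of its key, there is a punctured key that evaluates $F$ everywhere else, and given which the value at that point is indistinguishable from uniform.
\item \emph{Somewhere statistically correlation-intractable hashing}~\cite{CCHLRRW,PS}. For any polynomial input length and size bound, there are efficient functions $h_\kappa$ with $\lambda$ output bits and an efficient key generator $\Gen$, such that for every circuit $f$ of these dimensions: $\Gen(f)$ is indistinguishable from $\Gen(0)$, and, except with negligible probability over $\kappa\sim\Gen(f)$, we have $h_\kappa(u)\ne f(u)$ for all $u$.
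\end{itemize}

We first hide one small circuit. Obfuscating it is not enough, as an observer could read the obfuscation off the samples and run it on other inputs. We therefore make the circuit release its output only after a commitment has been opened to an unpredictable challenge, which the deferred schedule can always do. The simulation uses the hidden sparse triggers of Sahai and Waters~\cite{SW}, and Step 1 below follows their argument.

\begin{lemma}[\textbf{Hidden Gate}]\label{gate}
Fix a polynomial input length and size bound. An efficient randomized setup maps a circuit $g$ with one output bit to a layout of size $\mathrm{poly}(\lambda)$ and a schedule, with input register $v$ and output register $o$, such that:
\begin{enumerate}
\item[(a)] For every outcome of the setup and every $v$, we have $o=g(v)$ with probability at least $1-2^{-\lambda}$. The number of coins depends only on $\lambda$ and the input length.
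\item[(b)] A second efficient setup, which is not given $g$, outputs an efficient randomized map $\mathrm{Sim}$. For every $g$ and any polynomially many fixed inputs $v_i$, the records of independent runs on the $v_i$ under one setup are jointly indistinguishable from $(\mathrm{Sim}(v_i,g(v_i)))_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a lossy key, and extend $\Com$ and $\Dec$ bitwise to $\lambda$-bit messages. Write $x=(v,c)$, where $c$ is a commitment to such a message. Write $u=(\alpha,\beta)$, where $|\alpha|=|x|+3\lambda$ and $|\beta|=\lambda+1$. Choose puncturable functions $F_1,F_2,F_3$, a key $\kappa\sim\Gen(0)$, and a pairwise independent hash function $J$ with $\lambda$ output bits. Obfuscate the following program, padded to the size of all its variants below.
\begin{quote}
On input $(x,u,z)$, let $y=\beta\oplus F_2(\alpha)$.\\
If $\alpha=F_1(x,y)$, set $(\Delta,o)=y$.\\
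Otherwise set $\Delta=h_\kappa(x,u)\oplus F_3(x,u)\oplus J(u)$ and $o=g(v)$.\\
Return $(\Delta,o)$ if $z$ is in range and $\Com(\Delta;z)=c$. Otherwise return $(\Delta,0)$.
\end{quote}
For each $(x,y)$, exactly one $u$ takes the first branch with that $y$, namely $\alpha=F_1(x,y)$, $\beta=y\oplus F_2(\alpha)$. Call it the \emph{trigger} for $(x,y)$.

The layout has $\lambda$ commitment layouts, registers $v,u,o$, and two copies of the obfuscated program. The schedule fills $c$ by the deferred schedules and $u$ by coins. It obtains $\Delta$ from the first copy, in which $z$ is fixed to zero. It finishes the deferred schedules with message $\Delta$, obtaining $z$, and reads $o$ from the second copy. A uniform $u$ is a trigger with probability $2^{-|\alpha|}$, which proves (a).

For (b), we modify the joint law of the layout and the registers in steps. By Lemma~\ref{commit}(d), we may assume that the runs have distinct values of $x$.

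\emph{Step 1: replace each $u$ by a trigger.} We treat one run at a time. Let $u^0$ be its coins, let $y=(\Delta,g(v))$ be computed from $(x,u^0)$ by the second branch, and let $u^1=(\alpha^1,\beta^1)$ be the trigger for $(x,y)$. Consider an observer who sees both $u^0$ and $u^1$, and make the following changes.
\begin{enumerate}
\item Hardwire $(\Delta,o)=y$ at $(x,u^0)$, and puncture $F_3$ there. The program is equivalent unless $u^0$ is a trigger. Now replace $F_3(x,u^0)$ by a uniform string, which makes $\Delta$ uniform and independent of $u^0$ and the keys.
\item Hardwire $y$ at $(x,u^1)$ too. Puncture $F_1$ at $(x,y)$, and send all other inputs that would query this point to the second branch. The program is equivalent because the trigger is unique. Now replace $\alpha^1$ by a uniform string, keeping $\beta^1=y\oplus F_2(\alpha^1)$.
\item Except with negligible probability, $\alpha^1$ is outside the range of $F_1$. So the program is equivalent if we send all non-hardwired inputs with $\alpha=\alpha^1$ to the second branch and puncture $F_2$ at $\alpha^1$. Now replace $\beta^1$ by a uniform string.
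\item Restore the full keys of $F_2$ and $F_3$, remove the test $\alpha=\alpha^1$, and list the two hardwired inputs in lexicographic order. The program is again equivalent.
\end{enumerate}
Each change is undetectable, by the security of obfuscation or of puncturing; the other runs never need a punctured value. At the end, $u^0$ and $u^1$ are independent uniform strings with symmetric roles. Hence, in the original experiment, showing $u^0$ is indistinguishable from showing $u^1$.

\emph{Step 2: make the challenges independent.} The discarded string $u^0$ now enters only through $\Delta$. For fixed $x,\kappa,F_3$, the map $u^0\mapsto\Delta$ is a pairwise independent hash from more than $3\lambda$ bits to $\lambda$ bits. By the leftover hash lemma, we may draw each $\Delta$ uniformly, independently of all keys and of the coins of the commitments.

\emph{Step 3: make the key binding.} By Lemma~\ref{commit}(d), we may now use forward schedules. The lossy trapdoor is no longer needed, so by Lemma~\ref{commit}(a) we may switch to a binding key.

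\emph{Step 4: remove $g$.} Draw $\kappa$ from $\Gen(f)$ instead, where $f(x,u)=\Dec(c)\oplus F_3(x,u)\oplus J(u)$. Then the second branch always has $\Delta\ne\Dec(c)$. By Lemma~\ref{commit}(b), no $z$ passes the final test in that branch. Replacing $g$ by the zero circuit therefore gives an equivalent program.

In the resulting experiment the setup does not use $g$. Each run is produced independently from $(v,g(v))$ by drawing $\Delta$, committing to it, and computing the trigger. This defines $\mathrm{Sim}$.
\end{proof}

Let $C:\{0,1\}^k\to\{0,1\}^k$ be a circuit whose gates are arbitrary functions of two bits. Its \emph{wiring} is its graph, without the truth tables. Given a set $A\subseteq[k]$ of \emph{sources}, call $Z\in\{0,1\}^k$ \emph{consistent} if $C$ outputs $Z$ on the input that equals $Z$ on $A$ and zero elsewhere.

\begin{theorem}[\textbf{Hiding the Sources}]\label{hiding}
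There is a fixed polynomial $p$ with the following property. Let $C$ have $s$ gates, where $s\ge k$ is bounded by any polynomial in $\lambda$. From $(C,A)$ one can efficiently sample an efficient randomized map $\K$, from $\{0,1\}^k$ to strings of at most $s\,p(\lambda)$ bits, such that:
\begin{enumerate}
\item[(a)] Given $Z$, the string $\K(Z)$ is generated by nodes of in-degree at most two.
\item[(b)] Suppose that $Z$ is consistent except with negligible probability, and that $Z_A$ is a Bayes-net of in-degree $d\ge2$. Then, for every outcome of $\K$, the law of $(Z,\K(Z))$ is within negligible total variation distance of a Bayes-net of in-degree $d$. All its nodes outside $A$ are fair coins or deterministic, and the number of these coins depends only on $\lambda$ and the wiring.
\item[(c)] From the wiring alone, one can efficiently sample an efficient randomized map $\K^*$ such that, for any polynomially many fixed consistent $Z^i$, the sequences $(\K(Z^i))_i$ and $(\K^*(Z^i))_i$ are indistinguishable.
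\end{enumerate}
\end{theorem}

\begin{proof}
Choose a pseudorandom function $F$ with one output bit. Choose a commitment key for each $i\in[k]$, binding if $i\in A$ and lossy otherwise.

The map $\K$ draws $\theta\in\{0,1\}^\lambda$ and commits to each $Z_i$ by the forward schedule, obtaining $c_i$. It then evaluates $C$, storing the value of each wire $j$ masked by $F(\theta,j)$. It does so with independently set up hidden gates of three kinds.
\begin{itemize}
\item Input gate $i$ reads $(\theta,c_i)$. It returns the masked form of $\Dec(c_i)$ if $i\in A$, and of $0$ otherwise.
\item An internal gate reads $\theta$ and two masked bits. It unmasks them, applies its truth table, and masks the result.
\item Output gate $i$ reads $\theta$ and a masked output of $C$, and returns the unmasked bit $O_i$.
\end{itemize}
Let $\K(Z)$ be the whole record, apart from $Z$. There are $O(s)$ gates and commitments, each of size a fixed polynomial in $\lambda$. This gives the size bound and (a).

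For (b), use another schedule. Generate $Z_A$ and $\theta$. Commit to the bits in $A$ by forward schedules, and fill the other $c_i$ by deferred schedules. Run the gates, set $Z_i=O_i$ for $i\notin A$, and finish the deferred schedules. This is a Bayes-net of the required form. By Lemma~\ref{gate}(a), its law changes negligibly if we instead compute $Z$ directly from $Z_A$ by $C$. Then $Z$ is independent of the coins of the commitments, so Lemma~\ref{commit}(d) lets us replace the deferred schedules by forward ones. The result is $(Z,\K(Z))$, up to negligible error.

For (c), we may again assume that no gate errs. The inputs of each gate are then independent of its own setup, so Lemma~\ref{gate}(b) lets us replace the gates by their simulations one at a time. After this, the decoders are not needed, and $F$ is used only to compute masks. The strings $\theta$ are distinct except with negligible probability, so the masked wires can be replaced by independent fair bits. By consistency, $O=Z$. Finally, replace all $k$ commitment keys by uniform keys. What remains uses only the wiring and $Z$, and defines $\K^*$.
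\end{proof}

\begin{corollary}[\textbf{Entropy and Likelihood}]\label{entropy}
Fix $0<\gamma<1$. Given samples from an unknown Bayes-net $P$ of in-degree two on $n$ bits, no polynomial-time algorithm can, with probability $2/3$, estimate its entropy to within $n^{1-\gamma}$ bits. Nor can it output a circuit that evaluates a probability mass function $\hat P$ with $\delta(P,\hat P)\le0.1$.
\end{corollary}

\begin{proof}
Let $Z=(\nu,Y)$, where $\nu\in\{0,1\}^\lambda$ is uniform and $Y\in\{0,1\}^\ell$. In one case, $Y$ is uniform and every coordinate is a source. In the other, $Y_i=F(\nu,i)$ for a secret pseudorandom function, and only $\nu$ is a source. One wiring of size $\ell\cdot\mathrm{poly}(\lambda)$ serves both cases. By Theorem~\ref{hiding}(c), samples from the two networks of part (b) are indistinguishable. The entropy of each is its number of fair coins, so the entropies are two known numbers that differ by $\ell$. Taking $\lambda$ to be a small enough power of $\ell$ gives $\ell>2n^{1-\gamma}$.

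Each network is uniform on its support. If $\delta(P,\hat P)\le0.1$, Markov's inequality gives $\hat P(X)/P(X)\in[1/2,3/2]$ with probability at least $0.6$ over $X\sim P$. So the median of $-\log_2\hat P$ over fresh samples would estimate the entropy to within one bit.
\end{proof}

\section{Applications to Identity Testing}\label{sec:test}

We begin with the planted problem. Fix an integer $L>10$, let $t\to\infty$, and put
$$b=\lceil t^{2/L}\rceil,\qquad w=\lceil t^{1/L}\rceil,\qquad m_0=\lfloor t^{2-10/L}\rfloor.$$
A \emph{table} is an array $a\in\{0,1\}^{[t]\times[L]\times[b]}$. A \emph{key} $\sigma:[t]\times[L]\to[b]$ selects one parity in each of its $t$ blocks:
$$\psi_j(a)=\bigoplus_{l=1}^La[j,l,\sigma(j,l)],\qquad W_\sigma(a)=\sum_{j=1}^t\psi_j(a).$$

\begin{definition}[\textbf{Matched Counts}]
Given keys $\sigma,\sigma'$, draw independent $B_0\sim\mathrm{Bin}(t-w,1/2)$, $B_1\sim\mathrm{Bin}(w,1/2)$ and $B_2\sim\mathrm{Bin}(w,2/3)$. Let $D^+$ be the law of a uniform pair of tables subject to
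$$W_\sigma(a)=B_0+B_1,\qquad W_{\sigma'}(a')=B_0+B_2.$$
Define $D^-$ by exchanging $B_1$ and $B_2$. Let $D^0$ be the uniform law on pairs of tables.
\end{definition}

\begin{conjecture}\label{conj}
For every fixed $L>10$ and uniformly random secret keys, circuits of size $\mathrm{poly}(t)$ have advantage $o(1)$ in distinguishing $m_0$ samples from each of $D^+$ and $D^-$ from $2m_0$ samples from $D^0$.
\end{conjecture}

The terms $B_1,B_2$ also act as noise: the two counts satisfy no exact linear relation, over the integers or modulo two. The next lemma applies the standard pairwise correlation methods for statistical queries~\cite{FGRVX} and low-degree polynomials~\cite{KWB}. It uses no assumptions.

\begin{lemma}[\textbf{Restricted Tests}]\label{evidence}
Let the keys be uniformly random, and let $\eta^2=t^{-2+9/L}$.
\begin{enumerate}
\item[(a)] For each fixed function $\phi$, except with probability $t^{-\Omega(w^2)}$ over the keys,
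$$|\E_{D^\pm}\phi-\E_{D^0}\phi|\le\eta\sqrt{\Var_{D^0}\phi}.$$
\item[(b)] For any polynomial of degree at most $w/2$ in the samples, its means in the two cases of Conjecture~\ref{conj} differ by $o(1)$ times its standard deviation in the uniform case.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, it suffices to bound correlations for $D^+$. Let $1+f$ and $1+\tilde f$ be its densities with respect to $D^0$ under two independent key pairs, and let $\rho=\E_{D^0}[f\tilde f]$. Suppose that the key pairs agree on $R$ of the $2t$ blocks. Distinct nonempty parities are independent under $D^0$. Hence $\rho$ is the $\chi^2$-divergence from uniform of the joint law of the $R$ common parities. In particular, $\rho\ge0$.

Write $h,h'$ for the two counts. Since $h\sim\mathrm{Bin}(t,1/2)$ and $|h-h'|\le w$, data processing gives
$$\rho\le\sum_{h,h'}\Pr[h'\mid h]^2\binom th\Big/\binom t{h'}\le(t+1)t^w=:\rho_1.$$

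Now let $R\le w^2$. The parities of $a$ are fair bits. Those of $a'$ are a random shuffle of $t-w$ randomly chosen parities of $a$ and $w$ new biased bits. Reveal the common parities of $a$, and then those of $a'$ one by one, together with their origins. Each of the latter is a fresh fair bit, except with conditional probability at most $\zeta=(w+R)/(t-R)$. So the density of the common parities lies between $(1-\zeta)^R$ and $(1+\zeta)^R$, and
$$\rho\le\rho_0=O(w^8/t^2)=o(\eta^2).$$
The probability that $R>w^2$ is at most $(2t/b^L)^{w^2}\le(2/t)^{w^2}$.

For (a), normalize $\phi$ to have mean $0$ and variance $1$ under $D^0$. Let $\mathcal B$ be the set of key pairs with $\E_{D^+}\phi>\eta$. Applying Cauchy--Schwarz to $\phi$ and the average of $f$ over $\mathcal B$ gives
$$\eta^2\le\E[\rho\mid\text{both key pairs lie in }\mathcal B]\le\rho_0+\rho_1(2/t)^{w^2}/\Pr[\mathcal B]^2.$$
Thus $\Pr[\mathcal B]\le t^{-\Omega(w^2)}$. The same applies to $-\phi$.

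For (b), expand the likelihood ratio of the $2m_0$ samples into orthogonal components indexed by sets of samples. The squared norm of a component is the expectation of the product of the correlations $\rho$ of its samples. Each monomial involves at most $w/2$ samples, so the nonconstant components that it can correlate with have total squared norm at most
$$\sum_{1\le i\le w/2}\left[(2m_0\rho_0)^i+(2/t)^{w^2}(2m_0\rho_1)^i\right]=o(1).$$
Cauchy--Schwarz completes the proof.
\end{proof}

Next we realize $D^+$ and $D^-$ on one set of strings, generated from two different sets of sources. For a table $a$, define the \emph{display} $\Show(a)=(a,a^\dagger)$ by
$$a^\dagger[j,l,\tau]=r_j\,a[j,l,\tau]\oplus\mu_{j,l},$$
where each $r_j$ is a fair bit and each $\mu_{j,\cdot}$ is a uniform $L$-bit string of even parity. Computing it requires no key. For $\star\in\{+,-,0\}$, let $I^\star$ be the law of $(\nu,\Show(a),\Show(a'))$, where $(a,a')\sim D^\star$ and $\nu\in\{0,1\}^{2\lambda}$ is uniform. From now on, $\lambda$ is a small fixed power of $t$.

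\begin{lemma}[\textbf{Two Sets of Sources}]\label{two}
Given $\sigma,\sigma'$, one can efficiently sample pairs $(C,A)$ and $(C',A')$, and samplers for random strings $Z^+,Z^-,Z^0$, such that:
\begin{enumerate}
\item[(a)] The circuits have fixed wirings of size $O(tb)\cdot\mathrm{poly}(\lambda)$, for a fixed polynomial.
\item[(b)] Each $Z^\star$ is consistent with both pairs, except with negligible probability.
\item[(c)] $Z^+_A$ and $Z^-_{A'}$ are Bayes-nets of in-degree $2L-1$.
\item[(d)] Polynomially many samples of $Z^+,Z^-,Z^0$ are jointly indistinguishable from samples of $I^+,I^-,I^0$, even given $\sigma,\sigma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The sources.} In block $j$ of a display, $\sigma$ selects $L$ entries of $a$ and the corresponding $L$ entries of $a^\dagger$. Their two parities, $(\psi_j,e_j)=(\psi_j,r_j\psi_j)$, form one of three \emph{types}: $00$, $10$ or $11$. The $2L$ entries are described by their type and $2L-2$ free bits. A \emph{state} $S$ lists these entries for all blocks, and its \emph{weight} is $\sum_j\psi_j$.

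Let $\pi$ be the law on states with independent blocks, uniform free bits, and types $00,10,11$ of probabilities $1/2,1/4,1/4$. It is a Bayes-net of in-degree $2L-1$. Indeed, all but the last entry of a block are fair coins. The last is a fair coin if $\psi_j=1$, and is forced by $e_j=0$ otherwise.

Given a state $S$ and a string $\omega$, define a display $\Fill_\sigma(S;\omega)$ with state $S$ as follows. Take the unselected entries of $a$ from $\omega$. Put $r_j=e_j$ if $\psi_j=1$, and take $r_j$ from $\omega$ otherwise. The selected entries then determine $\mu_{j,\cdot}$, which has even parity. Suppose that $S$ is uniform among states of weight $h$ and that $\omega$ is uniform. Then $a$ is uniform subject to $W_\sigma(a)=h$, and $r,\mu$ are uniform and independent of $a$ and of each other. So the result is distributed as $\Show(a)$.

\emph{A bijection between states.} Let $\Gamma$ be the group generated by permuting blocks, exchanging the types $10$ and $11$ in a block, and flipping free bits. Its orbits are the weight classes, and $\pi$ is uniform on each of them. Let $T=\Lambda_2\circ\Theta\circ\Lambda_1$, where $\Lambda_1,\Lambda_2\in\Gamma$ are uniform, and $\Theta$ applies independent uniform cyclic shifts to the types of the first $w$ blocks.

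If $S\sim\pi$, then the weights of $S$ and $T(S)$ are distributed as $(B_0+B_1,B_0+B_2)$, because a shifted block has $\psi_j=1$ with probability $2/3$. Given these weights, the two states are independent and uniform. Moreover, $T^{-1}$ has the same law as $T$. Using sorting networks on random $\lambda$-bit labels, we can define bijections $T_\omega$ whose law is negligibly close to that of $T$, and compute both $T_\omega$ and $T_\omega^{-1}$ in size $O(t)\cdot\mathrm{poly}(\lambda)$.

\emph{The circuits.} Choose pseudorandom functions $F,F'$, and let $\omega$ have bits $F(\nu,1),F(\nu,2),\ldots$. Consider the strings
\begin{equation}\label{strings}
Z=\big(\nu,\ \Fill_\sigma(S;\omega),\ \Fill_{\sigma'}(S';\omega)\big),\qquad S'=T_\omega(S),
\end{equation}
where the three uses of $\omega$ read disjoint parts of it. Let $A$ be the positions of $(\nu,S)$, and $A'$ those of $(\nu,S')$. The circuit $C$ computes $Z$ from $(\nu,S)$, and $C'$ computes it from $(\nu,S')$.

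There is one exception, which we need only for statistical queries. Call $\nu=(\nu_1,\nu_2)\in\{0,1\}^\lambda\times\{0,1\}^\lambda$ \emph{special} if $\nu_2=F'(\nu_1)$. For special $\nu$, both circuits ignore their other inputs and return $(\nu,\Show(a),\Show(a'))$, with $a,a'$ and all coins read from $\omega$.

All keys, including the indicator bits of $\sigma$ and $\sigma'$, are stored in constant gates, which gives (a). Let $Z^+$ be~\eqref{strings} with uniform $\nu$ and $S\sim\pi$. Let $Z^-$ be~\eqref{strings} with uniform $\nu$ and $S'\sim\pi$. Let $Z^0$ be the output on a uniform special $\nu$. Part (c) is immediate, and (b) holds because a uniform $\nu$ is special with probability $2^{-\lambda}$.

For (d), replace $F,F'$ by random functions. Up to negligible error, every sample then has a fresh uniform $\nu$ and a fresh uniform $\omega$. The properties of $\Fill$ and $T$ proved above give the laws $I^+,I^-,I^0$.
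\end{proof}

A \emph{statistical query test with parameter $m$} has the oracle $\mathrm{VSTAT}(m)$ of~\cite{FGRVX} for each of $P$ and $Q$. It submits circuits $\phi:\{0,1\}^n\to[0,1]$. If $\phi$ has mean $p$, the oracle may return any value within
$$\tau(p)=\max\left\{1/m,\ \sqrt{p(1-p)/m}\right\}$$
of $p$. This is the accuracy of $m$ samples. The test must succeed for every such oracle.

\begin{theorem}[Identity-Testing for \textbf{Bayes-nets on Different DAGs}]\label{main}
Suppose that Assumption~\ref{crypto} holds. Fix $d>32$ and let $m=\lfloor n^{2-32/d}\rfloor$. Consider distinguishing $P=Q$ from $\delta(P,Q)\ge0.99$ with error probability at most $1/3$, where $P$ and $Q$ are unknown Bayes-nets of in-degree $d$ on $n$ bits.
\begin{enumerate}
\item[(a)] No polynomial-time statistical query test with parameter $m$ solves this problem.
\item[(b)] If Conjecture~\ref{conj} holds, no polynomial-time test solves it from $m$ samples of each distribution.
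\end{enumerate}
\end{theorem}

\begin{proof}
Put $L=\lfloor(d+1)/2\rfloor$ and $t=\lfloor n^{L/(L+3)}\rfloor$. Then $m_0=\Theta(n^{2-16/(L+3)})$, so $m=o(m_0)$. Draw random keys $\sigma,\sigma'$ and apply Lemma~\ref{two}. Apply Theorem~\ref{hiding} independently to $(C,A)$ and $(C',A')$, obtaining $\K$ and $\K'$. Let
$$X^\star=\big(Z^\star,\K(Z^\star),\K'(Z^\star)\big).$$
This string has $O(tb)\cdot\mathrm{poly}(\lambda)\le t^{1+3/L}\le n$ bits when $\lambda$ is a small enough power of $t$. Pad it to $n$ bits.

Use Theorem~\ref{hiding}(b) for $\K$, and append the nodes of $\K'$ by part (a). This gives a Bayes-net $P$ of in-degree $2L-1\le d$ whose law is negligibly close to that of $X^+$. Exchanging the roles of $\K$ and $\K'$ gives a Bayes-net $Q$ negligibly close to $X^-$. Let $R$ be the law of $X^0$.

By Hoeffding's inequality, the event $W_{\sigma'}(a')>W_\sigma(a)$ has probability $1-e^{-\Omega(w)}$ under $D^+$ and $e^{-\Omega(w)}$ under $D^-$. By Lemma~\ref{two}(d) and Markov's inequality, $\delta(P,Q)\ge0.99$ except with negligible probability over the construction.

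Define an \emph{ideal experiment} as follows. Sample the maps $\K^*$ and $\K'^*$ of Theorem~\ref{hiding}(c) once. Turn each pair $(a,a')$ into the padded string $(Z,\K^*(Z),\K'^*(Z))$, where $Z=(\nu,\Show(a),\Show(a'))$ with uniform $\nu$. This is an efficient randomized map $\Phi$, and it is independent of $\sigma,\sigma'$. By Theorem~\ref{hiding}(c) and Lemma~\ref{two}(d), any polynomial number of samples from
\begin{equation}\label{ideal}
(P,\ Q,\ R)\qquad\text{and from}\qquad\big(\Phi(D^+),\ \Phi(D^-),\ \Phi(D^0)\big)
\end{equation}
are indistinguishable.

\medskip
We first prove (b). A correct test accepts the instance $(P,P)$ with probability at least $2/3$, and accepts $(P,Q)$ with probability at most $1/3+o(1)$. By~\eqref{ideal} and Conjecture~\ref{conj}, which applies because $2m\le m_0$, both probabilities are within $o(1)$ of the acceptance probability on $(\Phi(D^0),\Phi(D^0))$. This is a contradiction.

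\medskip
For (a), answer every query, whether about $P$ or $Q$, by its average over $m^8$ fresh samples from $R$. We claim that, except with negligible probability, every answer is valid for both $P$ and $Q$.

Add a checker that estimates each mean $p$, under $P$ and under $Q$, by an average $\hat p$ over $m^8$ samples. It raises an alarm if the answer differs from $\hat p$ by more than $\tau(\hat p)/2$. Except with negligible probability, all averages are accurate to $m^{-3}$. Then $\tau(\hat p)=(1+o(1))\tau(p)$, and any invalid answer raises an alarm. The whole experiment is efficient. By~\eqref{ideal}, it therefore suffices to bound the probability of an alarm in the ideal experiment.

There the answers use only $\Phi(D^0)$, so the queries are independent of $\sigma,\sigma'$. Condition on $\Phi$ and a query $\phi$, and apply Lemma~\ref{evidence}(a) to the $[0,1]$-valued function $(a,a')\mapsto\E\,\phi(\Phi(a,a'))$. Let $p_0$ be its mean under $D^0$, and $p$ its mean under $D^+$ or $D^-$. Except with negligible probability,
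$$(p-p_0)^2\le\eta^2p_0(1-p_0)\le\eta^2\big(p(1-p)+|p-p_0|\big).$$
Since $\eta^2m\to0$, this gives $|p-p_0|\le\eta^2+\eta\sqrt{p(1-p)}=o(\tau(p))$, so there is no alarm. A union bound over the polynomially many queries proves the claim.

The same answers are thus valid for the instances $(P,P)$ and $(P,Q)$, except with negligible probability. The test cannot be correct on both with probability $2/3$.
\end{proof}

\end{document}
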